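# CONSTRAINT DISTRIBUTION ON NETWORKS: A SQUARE-ROOT GAIN OVER THE METHOD OF MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the parallel constraint distribution algorithm of Ferris and Mangasarian can gain over the method of multipliers when its blocks are well chosen. We answer for the conservation equations of a connected network, with a smooth strongly convex cost of fixed conditioning relative to a diagonal quadratic. Let $1-\delta$ be the convergence factor of the method of multipliers for that quadratic. On every network the equations can be shared between two processors, each holding at most two thirds, so that the factor becomes $1-\Omega(\sqrt\delta)$. Three processors holding at most half each also suffice. The square root and the fraction one half are best possible. With blocks holding at most a fraction $1/q$, one more processor holding $q-2$ linear combinations of the equations restores the square root, up to a factor depending on $q$. In general fewer combinations do not. All bounds count iterations, not arithmetic.

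**Key words.** Parallel Optimization, Augmented Lagrangians, Network Flows, Graph Partitioning, Cheeger Inequalities

**Abbreviated title.** Constraint Distribution on Networks

## 1. Introduction.

Consider the network flow problem

$$
\begin{array}{ll}\text{minimize}&f(x)\\ \text{subject to}&Ax=a\end{array}\tag{1.1}
$$

where $A\in\mathbb R^{m\times n}$ is the node–arc incidence matrix of a connected network with $m\ge2$ nodes, and the entries of $a$ sum to zero. All $m$ equations are kept, although one is redundant. We assume that $f$ is differentiable and that, for some positive diagonal matrix $Q$ and some $\kappa\ge1$,

$$
\tfrac12\|x'-x\|_Q^2\le f(x')-f(x)-\nabla f(x)^T(x'-x)\le\tfrac\kappa2\|x'-x\|_Q^2\qquad\text{for all }x,x'.\tag{1.2}
$$

The entries of $Q$ may have any relative sizes. Fix a penalty parameter $\gamma>0$, let $\sigma$ be the smallest positive eigenvalue of $H:=AQ^{-1}A^T$, and put

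$$
\delta:=\frac{\gamma\sigma}{1+\gamma\sigma}.
$$

For a quadratic cost ($\kappa=1$), the method of multipliers [10] has worst-case convergence factor exactly $1-\delta$.

In the parallel constraint distribution (PCD) algorithm of Ferris and Mangasarian [4], each processor enforces one block of constraints and places the others in an augmented Lagrangian. One motive given in [4] is to avoid the slow gradient update of the multipliers. The blocks are taken as given there, as they are in the later convergence theory [3, 1]. Bertsekas and Tseng [1] showed that enforcing a block gives at least the descent guaranteed by an ordinary multiplier step, whatever the block. For (1.1) this yields a bound of order $1/\delta$ on the number of iterations. Our question is whether a balanced choice of blocks can always do essentially better.

It can. Section 2 reduces the rate of PCD to an eigenvalue of an auxiliary graph. In Section 3 we show that every network has a split into two blocks, each with at most $2m/3$ equations, for which the undamped algorithm needs $O(\kappa/\sqrt\delta)$ iterations per digit of accuracy (Theorem 3.2). Section 4 treats blocks of at most $m/q$ equations. In the experiments of [4], blocks were padded with combinations of constraints to even out the load. We use such combinations to remove slow error modes. With $q-2$ of them the square root is recovered up to a factor $O(q^6)$, and with $2q-1$ of them up to a factor $O(\log q)$. Section 5 shows that the square root, the load one half and the number $q-2$ are all sharp, and that the result fails for general linear constraints.

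A gain of this order is classical in domain decomposition, where on a regular mesh of width $h$ a trace inequality improves a condition number from $h^{-2}$ to $h^{-1}$ [13]. For general matrices, Vecharynski, Saad and Sosonkina [14] give a heuristic for choosing blocks with a good block Jacobi preconditioner. To our knowledge, a square-root guarantee for arbitrary topology and weights is new even for linear block Jacobi iteration (Corollary 3.4). The proof joins two known ideas. The first is that an optimal balanced cut is well linked to the rest of the graph, as in routing and graph minor theory [9, 2]. The second is the level-set argument behind Cheeger inequalities for Steklov eigenvalues [7, 6, 5]. Combinations built from eigenvectors are the spectral coarse spaces of domain decomposition [11].

Our notation is as follows. The node set is $V=\{1,\dots,m\}$, the vector of ones is $e$, and $\bar x$ is the solution of (1.1). We write $\|x\|_Q^2=x^TQx$, and $\|\cdot\|$ for the Euclidean norm. The positive and negative parts of $z$ are $z_+$ and $z_-$, and $L^+$ is the pseudoinverse of $L$. Eigenvalues are listed in increasing order.

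## 2. Parallel constraint distribution for network constraints.

The augmented Lagrangian of (1.1) is

$$
\Lambda(x,s):=f(x)+s^T(Ax-a)+\tfrac\gamma2\|Ax-a\|^2 .
$$

A *distribution* is a partition of $V$ into $k\ge2$ nonempty blocks $V_1,\dots,V_k$. Processor $l$ enforces $B_l^T(Ax-a)=0$, where the columns of $B_l$ are the unit vectors indexed by $V_l$. We also allow further columns, called *combinations*, and an extra processor $l=0$ that holds only combinations. The rows of each $B_l^TA$ must be linearly independent. Without combinations this is automatic, because the null space of $A^T$ is spanned by $e$.

**2.1. PCD algorithm.** Choose $s^0\in\mathbb R^m$ and a step $\lambda\in(0,1]$. Given $s^i$:

1. Each processor $l$ finds the solution $x_l^i$ and the multiplier $\xi_l^i$ of $\min\{\Lambda(x,s^i)\mid B_l^T(Ax-a)=0\}$.
2. Set $s^{i+1}=s^i+\lambda\sum_lB_l\xi_l^i$.

Suppose there are no combinations. The terms of $\Lambda$ belonging to block $l$ vanish on the feasible set of subproblem $l$, and omitting them just adds block $l$ of $s^i$ to its multiplier. Thus $k=2$, $\lambda=1$ gives the equality form of the algorithm in [4, Theorem 3.2], and general $k$ and $\lambda$ give the version tested in [4, Section 4].

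Let $x(s)$ minimize $\Lambda(\cdot,s)$, and define

$$
G(s):=-\gamma\Lambda(x(s),s),\qquad G_*:=-\gamma f(\bar x),\qquad K:=(I+\gamma H)^{-1},\qquad L:=I-K .
$$

The matrix $I+\gamma H$ is irreducible and strictly diagonally dominant, with positive diagonal and nonpositive off-diagonal entries. Hence $K$ has positive entries, and $Ke=e$. We call a pair $\{\alpha,\beta\}$ of distinct nodes a *link* and give it weight $w_{\alpha\beta}:=K_{\alpha\beta}$. Then $L$ is the Laplacian of this weighted graph:

$$
E(v):=v^TLv=\sum_{\{\alpha,\beta\}}w_{\alpha\beta}(v_\alpha-v_\beta)^2,\qquad \sum_{\beta\ne\alpha}w_{\alpha\beta}<1 .\tag{2.1}
$$

Its eigenvalues are $0=\delta_1<\delta_2\le\dots\le\delta_m<1$, with $\delta_2=\delta$. The last assertion of the next lemma is the observation of [1].

**LEMMA 2.2.** *We have $\min G=G_*$ and $\nabla G(s)=-\gamma(Ax(s)-a)$. For all $s$ and $v$,*

$$
\tfrac1{2\kappa}E(v)\le G(s+v)-G(s)-\nabla G(s)^Tv\le\tfrac12E(v),\tag{2.2}
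$$

$$
\|x(s)-\bar x\|_Q^2\le\tfrac2\gamma\,(G(s)-G_*).\tag{2.3}
$$

*The point $y_l^i:=s^i+B_l\xi_l^i$ minimizes $G$ on $s^i+\operatorname{range}B_l$, and $x_l^i=x(y_l^i)$.*

*Proof.* The function $h(x):=f(x)+\frac\gamma2\|Ax-a\|^2$ satisfies (1.2) with $Q$ replaced by $R:=Q+\gamma A^TA$. Its conjugate $h^*$ therefore satisfies the corresponding bounds with the matrices $R^{-1}/\kappa$ and $R^{-1}$. Now $G(s)=\gamma h^*(-A^Ts)+\gamma a^Ts$, and the Woodbury identity gives $\gamma AR^{-1}A^T=L$. This proves the gradient formula and (2.2).

Since $\Lambda(\bar x,s)=f(\bar x)$, strong convexity of $\Lambda(\cdot,s)$ gives (2.3). At an optimal multiplier $G=G_*$. Finally, the optimality conditions of subproblem $l$ say that $x_l^i=x(y_l^i)$ and $B_l^T\nabla G(y_l^i)=0$. □

The method of multipliers is thus $s^{i+1}=s^i-\nabla G(s^i)$. For $\kappa=1$ it multiplies the dual error by $K$, which gives the factor $1-\delta$.

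For PCD the relevant matrix is the positive definite matrix

$$
W:=\sum_lB_l(B_l^TLB_l)^{-1}B_l^T .
$$

Let $\theta$ be the minimum of $1$ and the smallest positive eigenvalue of $WL$.

Without combinations $W=D^{-1}$, where $D$ is the block diagonal part of $L$. Write $0=\mu_1<\mu_2\le\dots\le\mu_m$ for the eigenvalues of $D^{-1}L$. Since $D\preceq I$, every distribution has $\mu_2\ge\delta$. For a set $Z$ of links put

$$
T_Z(v):=\sum_{\{\alpha,\beta\}\in Z}w_{\alpha\beta}(v_\alpha^2+v_\beta^2).
$$

If $Z$ is the set of links between different blocks, then $v^TDv$ equals $T_Z(v)$ plus the terms of (2.1) that lie inside blocks. Consequently

$$
T_Z(v)\le v^TDv\le E(v)+T_Z(v),\qquad E(v)\le2v^TDv.\tag{2.4}
$$

The following estimates are of the usual kind for subspace correction [12].

**PROPOSITION 2.3.** *Let $\epsilon_0:=\frac2\gamma(G(s^0)-G_*)$. For every processor $l$ the following hold.*

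(a) *If $k=2$, $\lambda=1$ and there are no combinations, then $\|x_l^i-\bar x\|_Q^2\le(1-\theta/\kappa)^i\epsilon_0$.*

(b) *If only processor $0$ holds combinations and $\lambda\le1/(3\kappa)$, then $\|x_l^i-\bar x\|_Q^2\le(1-\lambda\theta/\kappa)^i\epsilon_0$.*

(c) *If $\kappa=1$ and $\theta<1$, there is an $s^0$ for which $x_l^0\ne\bar x$ and $x_l^i-\bar x=(1-\lambda\theta)^i(x_l^0-\bar x)$.*

*Proof.* Fix $s$. Put $g:=\nabla G(s)$, which is orthogonal to $e$, and let $\Delta_l$ be the decrease obtained by minimizing $G$ on $s+\operatorname{range}B_l$. The upper bound in (2.2) gives $\sum_l\Delta_l\ge\frac12g^TWg$. The lower bound gives $G(s)-G_*\le\frac\kappa2g^TL^+g$. Since $g^TWg\ge\theta g^TL^+g$,

$$
\sum_l\Delta_l\ge\frac\theta\kappa\,(G(s)-G_*).\tag{2.5}
$$

(a) Apply (2.5) at $s=y_2^i$, where $\Delta_2=0$. As $s^{i+1}-y_2^i\in\operatorname{range}B_1$, the point $y_1^{i+1}$ minimizes $G$ on $y_2^i+\operatorname{range}B_1$. Hence

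$$
G(y_1^{i+1})-G_*\le(1-\theta/\kappa)(G(y_2^i)-G_*).
$$

The same holds with the indices exchanged. Now use $G(y_l^0)\le G(s^0)$ and (2.3).

(b) Take $s=s^i$, $d_l=B_l\xi_l^i$ and $d=\sum_{l\ge1}d_l$, with $d_0=0$ if there is no processor $0$. By (2.4),

$$
E(d_0+d)\le3E(d_0)+\tfrac32E(d)\le3\sum_{l\ge0}E(d_l).
$$

The lower bound in (2.2) gives $g^Td_l\le-\Delta_l-E(d_l)/(2\kappa)$. The upper bound then gives

$$
G(s^{i+1})\le G(s^i)-\lambda\sum_l\Delta_l+\Big(\frac{3\lambda^2}2-\frac\lambda{2\kappa}\Big)\sum_lE(d_l).
$$

The last term is nonpositive. Apply (2.5), $G(y_l^i)\le G(s^i)$ and (2.3).

(c) Here $x(\cdot)$ is affine and $G(s)=G_*+\frac12E(s-\bar s)$, where $\bar s$ is an optimal multiplier. Take $s^0=\bar s+v$ with $WLv=\theta v$ and $v\ne0$. Then $s^i-\bar s=(1-\lambda\theta)^iv$, and $x_l^i-\bar x$ is a linear function of $s^i-\bar s$. At $s^0$ we have

$$
\Delta_l\le\tfrac12v^TLWLv=\theta\,(G(s^0)-G_*)<G(s^0)-G_*.
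$$

So $\nabla G(y_l^0)\ne0$, which means that $x_l^0$ is infeasible. □

## 3. Two or three processors.

By (2.4), we need blocks for which $T_Z$ is small compared with $E$. Let $U\subseteq V$ and $t\ge1$. Among the partitions of $U$ into any number of pieces of at most $t$ nodes, call one *$t$-minimal* if the links between different pieces have the least total weight. Let $E_U(v)$ be the part of (2.1) coming from links inside $U$, and put

$$
N_U(v):=\sum_{\{\alpha,\beta\}\subseteq U}w_{\alpha\beta}(v_\alpha^2+v_\beta^2)\le\sum_{\alpha\in U}v_\alpha^2 .
$$

**LEMMA 3.1.** *Let $Z$ be the set of links between the pieces of a $t$-minimal partition of $U$.*

(a) *If $v$ has at most $t$ nonzero entries in $U$, then $T_Z(v)\le2\sqrt{2E_U(v)N_U(v)}$.*

(b) *If $t=|U|/2$, then for every $v$ we have $\min_cT_Z(v-ce)\le4\sqrt{2E_U(v)N_U(v)}$.*

*Proof.* Let $S\subseteq U$ with $|S|\le t$. Remove the nodes of $S$ from their pieces and make $S$ a new piece. The links between pieces are now the links of $Z$ that do not meet $S$, together with all links from $S$ to $U\setminus S$. By minimality,

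$$
\sum_{\substack{\{\alpha,\beta\}\in Z\\ \{\alpha,\beta\}\cap S\ne\emptyset}}w_{\alpha\beta}\ \le\sum_{\alpha\in S,\ \beta\in U\setminus S}w_{\alpha\beta}.\tag{3.1}
$$

Let $z\ge0$ have at most $t$ nonzero entries in $U$. Apply (3.1) to $S=\{\alpha\in U\mid z_\alpha>\tau\}$ and integrate over $\tau>0$. The left side becomes $\sum_Zw_{\alpha\beta}\max\{z_\alpha,z_\beta\}$, so

$$
\sum_Zw_{\alpha\beta}(z_\alpha+z_\beta)\le2\sum_{\{\alpha,\beta\}\subseteq U}w_{\alpha\beta}|z_\alpha-z_\beta| .\tag{3.2}
$$

The Cauchy–Schwarz inequality gives

$$
\sum_{\{\alpha,\beta\}\subseteq U}w_{\alpha\beta}|v_\alpha-v_\beta|\,(|v_\alpha|+|v_\beta|)\le\sqrt{2E_U(v)N_U(v)}.\tag{3.3}
$$

Taking $z_\alpha=v_\alpha^2$ in (3.2) and using (3.3) proves (a).

For (b), let $\phi(\tau):=\tau|\tau|$. Considering equal and opposite signs separately shows that

$$
\tfrac12(\tau-\tau')^2\le|\phi(\tau)-\phi(\tau')|\le|\tau-\tau'|\,(|\tau|+|\tau'|).
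$$

Let $c$ be a median of $v$ on $U$. Each of the two vectors with entries $(\phi(v_\alpha)-\phi(c))_\pm$ has at most $|U|/2$ nonzero entries in $U$. Adding (3.2) for these two vectors gives

$$
\tfrac12T_Z(v-ce)\le2\sum_{\{\alpha,\beta\}\subseteq U}w_{\alpha\beta}|\phi(v_\alpha)-\phi(v_\beta)|,
$$

and (3.3) finishes the proof. □

Pieces are turned into blocks by merging. If all pieces have at most $m/q$ nodes, where $q\ge2$ is an integer, merge two of them whenever their union also has at most $m/q$ nodes. At the end fewer than $2q$ blocks remain, since otherwise $q$ disjoint pairs would contain more than $m$ nodes. Merging only removes links from $Z$, so the bound $v^TDv\le E(v)+T_Z(v)$ remains true with the original $Z$.

**THEOREM 3.2 (SQUARE-ROOT RATE ON EVERY NETWORK).** *Consider (1.1) under assumption (1.2). The following distributions exist. They use no combinations and depend only on $A$, $Q$ and $\gamma$.*

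(a) *Two blocks of at most $2m/3$ nodes each, with $\mu_2\ge\sqrt\delta/7$. With $\lambda=1$ and any $s^0$,*

$$
\|x_l^i-\bar x\|_Q^2\le\Big(1-\frac{\sqrt\delta}{7\kappa}\Big)^i\epsilon_0 .
$$

(b) *At most three blocks of at most $m/2$ nodes each, with $\mu_2\ge\sqrt\delta/7$. With $\lambda=1/(3\kappa)$, the same bound holds with $7\kappa$ replaced by $21\kappa^2$.*

*Proof.* Take an $(m/2)$-minimal partition of $V$, with link set $Z$. Merging gives the blocks for (b). If there are three, joining the two smallest gives the blocks for (a).

In either case let $u$ be an eigenvector of $D^{-1}L$ for $\mu_2$, and let $v$ be $u$ minus its mean. Then $E(u)=E(v)$ and $N_V(v)\le\|v\|^2\le E(v)/\delta$. Since $u^TDe=0$, inequality (2.4) and Lemma 3.1(b) give

$$
\frac{E(v)}{\mu_2}=u^TDu=\min_c\,(v-ce)^TD(v-ce)\le\Big(1+\frac{4\sqrt2}{\sqrt\delta}\Big)E(v)\le\frac7{\sqrt\delta}E(v).
$$

The rates follow from Proposition 2.3. □

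**3.3. Remark: Finding the blocks.** An exactly minimal partition is not needed. Start from single nodes. For the current $Z$, find a vector $v\perp e$ maximizing $\min_cT_Z(v-ce)/E(v)$, which is a symmetric eigenvalue problem.

Suppose that every upper or lower level set $S$ of $v$ with $|S|\le m/2$ satisfies (3.1) with its right side doubled. The proof of Lemma 3.1(b) then applies to this $v$ with twice the constant. Since $v$ is the maximizer, Theorem 3.2 follows with $13$ in place of $7$ and $39$ in place of $21$.

Otherwise make a violating set $S$ a new piece. The weight of $Z$ falls by more than the right side of (3.1), which is at least $\delta|S|(m-|S|)/m\ge\delta/2$. The initial weight is below $m/2$, so there are fewer than $m/\delta$ such steps. This may cost more than solving one problem, but the blocks serve for every $a$ and every $f$ satisfying (1.2).

Lemma 3.1 holds for arbitrary nonnegative weights, so it also gives a statement about linear systems.

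**COROLLARY 3.4.** *Let $H$ be the Laplacian of a connected weighted graph on $m\ge2$ nodes, and let $\eta$ be the smallest positive eigenvalue of $\operatorname{diag}(H)^{-1}H$. There is a partition into two blocks of at most $2m/3$ nodes whose block diagonal part $D_H$ places all nonzero eigenvalues of $D_H^{-1}H$ in $[\sqrt\eta/8,\,2]$.*

*Proof.* Repeat the proof of Theorem 3.2 with the weights of $H$, subtracting the degree-weighted mean from $u$. Then $N_V(v)\le E(v)/\eta$. Since $\eta\le2$, we have $1+4\sqrt{2/\eta}\le8/\sqrt\eta$. The upper bound is the last inequality of (2.4). □

## 4. Many processors.

With smaller blocks some error modes can remain slow, and we hand these to processor $0$. Let the columns of $B_0$ be $D$-orthogonal eigenvectors of $D^{-1}L$ for $\mu_2,\dots,\mu_{r+1}$, and complete them to a $D$-orthogonal eigenbasis. This basis is also $L$-orthogonal. Passing from $D^{-1}L$ to $WL$ therefore adds $1$ to these $r$ eigenvalues and leaves the others unchanged. Hence

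$$
\theta\ge\min\{1,\mu_{r+2}\}.\tag{4.1}
$$

Proposition 2.3(b) applies with the step $1/(3\kappa)$, whatever the number of blocks. It remains to bound the number of small $\mu_j$.

We use the following theorem of Lee, Oveis Gharan and Trevisan [8, Theorem 1.5]. There is an absolute constant $C_0$ with this property: on any weighted graph with at least $q$ nodes and none isolated, there are $q$ nonzero functions $\psi$ with disjoint supports such that

$$
\frac{\sum w_{\alpha\beta}(\psi_\alpha-\psi_\beta)^2}{\sum\deg(\alpha)\psi_\alpha^2}
$$

is at most $C_0q^6$ times the $q$th eigenvalue of the normalized Laplacian.

**THEOREM 4.1 ($q-2$ COMBINATIONS SUFFICE).** *Consider (1.1) under (1.2), and let $q$ be an integer with $2\le q\le m$. There is a distribution into fewer than $2q$ blocks, each of at most $m/q$ nodes, with*

$$
\mu_q\ge\frac{\sqrt\delta}{Cq^6},
$$

*where $C\ge1$ is an absolute constant. With $q-2$ combinations on processor $0$, the same lower bound holds for $\theta$.*

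*Proof.* Take an $(m/q)$-minimal partition of $V$, with link set $Z$, and merge its pieces into blocks. Write $T_Z(v)=\sum_\alpha b_\alpha v_\alpha^2$. Every $b_\alpha$ is positive because all links have positive weight. Let $\nu$ be the $q$th eigenvalue of $\operatorname{diag}(b)^{-1}L$.

We first transfer the quoted theorem from degrees to the weights $b$. Attach to each node $\alpha$ a new leaf $\alpha'$ by an edge of weight $Mb_\alpha$, where $M$ is large. Test functions with $v_{\alpha'}=v_\alpha$ show that the $q$th normalized eigenvalue of the enlarged graph is at most $\nu/(2M)$. Scale the $q$ functions given by the theorem so that their denominators equal $2M$. They are then bounded independently of $M$, and each satisfies

$$
E(\psi|_V)+M\sum_\alpha b_\alpha(\psi_\alpha-\psi_{\alpha'})^2\le C_0q^6\nu .
$$

Let $M\to\infty$ along a subsequence on which they converge. In the limit $\psi_{\alpha'}=\psi_\alpha$. We obtain $q$ vectors in $\mathbb R^m$ with disjoint supports, each with $T_Z(\psi)=1$ and $E(\psi)\le C_0q^6\nu$.

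One of these vectors has at most $m/q\le m/2$ nonzero entries. For it, $(e^T\psi)^2\le\frac m2\|\psi\|^2$, and therefore $\|\psi\|^2\le2E(\psi)/\delta$. Lemma 3.1(a) gives

$$
1=T_Z(\psi)\le\frac{4E(\psi)}{\sqrt\delta}\le\frac{4C_0q^6\nu}{\sqrt\delta}.
$$

On a subspace of codimension $q-1$ we have $T_Z\le E/\nu$. By (2.4) and the min–max principle, $1/\mu_q\le1+1/\nu$. This proves the bound with $C=1+4C_0$. The last assertion is (4.1). □

With about twice as many combinations, the loss is only logarithmic in $q$. Moreover, the square root then applies along the spectrum.

**THEOREM 4.2 (LOGARITHMIC DEPENDENCE ON THE NUMBER OF BLOCKS).** *Consider (1.1) under (1.2). Let $q$ be an integer with $2\le q<m/2$, and put $\ell:=\lceil\log_2q\rceil$. There is a distribution into fewer than $2q$ blocks, each of at most $m/q$ nodes, with*

$$
\mu_{2q+j-1}\ge\frac{\sqrt{\delta_j}}{7\ell},\qquad 2\le j\le m-2q+1 .
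$$

*With $2q-1$ combinations on processor $0$, $\lambda=1/(3\kappa)$ and any $s^0$,*

$$
\|x_l^i-\bar x\|_Q^2\le\Big(1-\frac{\sqrt\delta}{21\kappa^2\ell}\Big)^i\epsilon_0 .
$$

*Proof.* Begin with the single piece $V$. While some piece $U$ has more than $m/q$ nodes, replace it by the pieces of a $(|U|/2)$-minimal partition of $U$, with link set $Z_U$. Then merge the final pieces into blocks. Let $\mathcal U$ be the family of sets that were split, and let $Z$ be the union of the $Z_U$.

Each split at least halves the size, so a node lies in at most $\ell$ members of $\mathcal U$. For the same reason, the members with size in $(2^pm/q,\,2^{p+1}m/q]$ are pairwise disjoint, and there are fewer than $q/2^p$ of them. Summing over $p\ge0$ gives $|\mathcal U|\le2q-1$.

Impose on $v$ the linear conditions

$$
\sum_{\{\alpha,\beta\}\in Z_U}w_{\alpha\beta}(v_\alpha+v_\beta)=0,\qquad U\in\mathcal U .
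$$

They say that $c=0$ minimizes each $T_{Z_U}(v-ce)$. By Lemma 3.1(b) and the Cauchy–Schwarz inequality,

$$
T_Z(v)\le4\sqrt2\Big(\sum_{U\in\mathcal U}E_U(v)\Big)^{1/2}\Big(\sum_{U\in\mathcal U}N_U(v)\Big)^{1/2}\le4\sqrt2\,\ell\sqrt{E(v)}\,\|v\| .
$$

Require also that $v$ be orthogonal to the first $j-1$ eigenvectors of $L$, so that $\|v\|^2\le E(v)/\delta_j$. By (2.4), $v^TDv\le7\ell E(v)/\sqrt{\delta_j}$ on a subspace of codimension at most $2q+j-2$. The min–max principle gives the eigenvalue bound. The rate follows from the case $j=2$, (4.1) and Proposition 2.3(b). □

## 5. Limits of the gain.

All examples in this section have quadratic costs, and $\gamma>0$ is arbitrary. By Proposition 2.3(c), an upper bound below $1$ on $\theta$ limits the actual speed of the primal iterates for every $\lambda\in(0,1]$.

**PROPOSITION 5.1 (THE SQUARE ROOT IS SHARP).** *Let $0<\rho<1$. Let the network be a cycle on $m>2/(1-\rho)$ nodes, and let $f(x)=\frac\gamma2\|x\|^2$, $Q=\gamma I$. Then $\delta\to0$ as $m\to\infty$, and every distribution into blocks of at most $\rho m$ nodes has*

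$$
\mu_2\le\frac{161\sqrt\delta}{(1-\rho)^2}.
$$

*Proof.* Here $\gamma H=2I-Y$, where $Y$ is the adjacency matrix of the cycle. So $\gamma\sigma=4\sin^2(\pi/m)$, and $16/(5m^2)\le\delta\le4\pi^2/m^2$. The expansion $K=\sum_{p\ge0}Y^p/3^{p+1}$ shows that $w_{\alpha\beta}\ge1/9$ for neighbors on the cycle.

Choose a node $\alpha$ with a neighbor in another block. Let $v$ be the distance from $\alpha$ along the cycle, and put $d:=(1-\rho)m/4$. The nodes where $v>d$ form a path with at least $m-2d-1>\rho m$ nodes. One of them, say $\beta$, therefore has a neighbor in another block. By (2.4), for every $c$,

$$
(v-ce)^TD(v-ce)\ge\tfrac19\big(c^2+(v_\beta-c)^2\big)\ge\frac{d^2}{18}.
$$

Since $L\preceq\gamma H$, we have $E(v)\le m$. Thus $\mu_2\le18m/d^2=288/((1-\rho)^2m)$. Finally, $1/m\le\sqrt{5\delta}/4$. □

**PROPOSITION 5.2 (THE LOAD AND THE NUMBER OF COMBINATIONS ARE SHARP).** *Let $p\ge2$ be an integer and $0<\rho<1/p$. For every $\delta\in(0,1)$ and every multiple $m$ of $p$, there is a quadratic problem (1.1) on $m$ nodes, with this value of $\delta$, that has the following property. Every distribution into blocks of at most $\rho m$ nodes, with at most $p-2$ combinations placed on any of the processors, has*

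$$
\theta\le\frac{2\delta}{1-p\rho}.
$$

*Proof.* Divide $V$ into $p$ equal groups. Let $P$ be the orthogonal projection onto the vectors that are constant on each group. Put $J:=ee^T/m$ and $\varepsilon:=\delta/(1-\delta)$. The matrix

$$
\gamma H:=(I-P)+\varepsilon(I-J)
$$

has negative off-diagonal entries and zero row sums. It therefore comes from a complete network with a suitable diagonal $Q$. The eigenvalues of $L$ are $0$ on $e$, $\delta$ on the range of $P-J$, and at least $1/2$ on the range of $I-P$.

Let $v=Pv$, with value $c_g$ on group $g$. Let $v^{(l)}$ agree with $v$ on $V_l$ and vanish elsewhere, and let $n_{lg}\le\rho m$ count the nodes of group $g$ in $V_l$. Then

$$
v^TDv\ge\frac12\sum_l\|(I-P)v^{(l)}\|^2=\frac12\sum_gc_g^2\sum_ln_{lg}\Big(1-\frac{p\,n_{lg}}m\Big)\ge\frac{1-p\rho}2\|v\|^2 .
$$

Also $E(v)\le\delta\|v\|^2$. The range of $P$ has dimension $p$, so $\mu_p\le2\delta/(1-p\rho)$.

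Adding $r\le p-2$ combinations changes $W$ from $D^{-1}$ by a positive semidefinite matrix of rank at most $r$. Interlacing, applied to $L^{1/2}WL^{1/2}$, gives $\theta\le\mu_{r+2}\le\mu_p$. □

Take $p=2$. Without combinations, no fixed load below one half guarantees more than a constant-factor gain over the method of multipliers, while Theorem 3.2(b) gives the square root at one half. For $q\ge3$, take $p=q-1$ and $\rho=1/q$. Then $q-3$ combinations leave $\theta\le2q\delta$, while Theorem 4.1 gives the square root with $q-2$.

**5.3. Remark: General linear constraints.** The network structure cannot simply be dropped. Let $\gamma AQ^{-1}A^T=I-(1-\varepsilon)J$ with $0<\varepsilon<1$. This matrix arises from a complete network on $m+1$ nodes after one conservation equation is deleted. Now $L$ is nonsingular, with eigenvalue $\delta=\varepsilon/(1+\varepsilon)$ on $e$ and $1/2$ on $e^\perp$. The computation above, with $P=J$, shows that the smallest eigenvalue of $D^{-1}L$ is at most $2\delta/(1-\rho)$ whenever the blocks have at most $\rho m$ rows and $\rho<1$. The proof of Proposition 2.3(c) applies unchanged. So for this problem no balanced distribution without combinations gains more than a constant factor, and it matters that the redundant equation is kept in (1.1).

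We have not treated arc capacities or inequality constraints, and we make no claim about running time, since a PCD subproblem can be harder than an unconstrained one. Two questions remain open: whether two processors with exactly equal loads always attain the square root, and whether the factor $\log q$ in Theorem 4.2 is necessary.
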